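# Duality Theorems for Separable Quasiconvex Programming on Closed Boxes, and Their Cobb–Douglas Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract** A consistent separable convex program has no duality gap, by a theorem of Tseng. A consistent separable convex inequality satisfies the closed cone constraint qualification for quasiconvex programming (Q-CCCQ), by a theorem of Suzuki and Kuroiwa. Neither result needs the Slater condition, and both can fail when convexity is weakened to quasiconvexity.

In this paper, we develop duality theory for finite consistent systems of continuous separable quasiconvex inequalities on a closed, possibly unbounded, box. We introduce a Lagrangian whose constraint terms are separable and convex, and which is the usual one for convex data. The only obstructions to duality are Cobb–Douglas functions with constant returns to scale. There is no duality gap unless some constraint equals such a function, of at least three variables, on a product of half-lines. For convex objectives, multipliers exist on the bounding box of the feasible set unless some constraint equals such a function, of at least three variables, on an open box. The Q-CCCQ holds unless some constraint is asymptotic to such a function, with error $O(1/t)$ in each variable. Every function excluded by one of these theorems yields a counterexample to it.

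**Keywords** separable quasiconvex programming · duality theorem · constraint qualification · convexity index · Cobb–Douglas function

**Mathematics Subject Classification** 90C26 · 90C46 · 26B25

## 1 Introduction

Duality theorems usually require a constraint qualification, but separable convex programming is an exception. Rockafellar [1] proves that there is no duality gap for a separable convex objective under affine constraints, and Tseng [2] allows the constraints to be separable convex. The dual value need not be attained. Jeyakumar and Li [3] characterize the separable convex systems for which it always is.

In quasiconvex programming, Suzuki and Kuroiwa [4, 5] study the Q-CCCQ, which is necessary and sufficient for their Lagrange-type duality. In [6], they prove that a single consistent separable convex inequality always satisfies it. They also show that, when the Slater condition fails, multipliers can be attached to the sides of a box. Their reduction of several constraints to one takes a maximum, but a maximum such as $\max\{x_1,x_2\}$ need not be separable. For convex data, the Q-CCCQ for several constraints can be deduced from [2] instead.

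The Q-CCCQ is designed for quasiconvex functions, so one is led to ask whether separability still replaces constraint qualifications in that setting. The structure of separable quasiconvex functions was found by Debreu and Koopmans [7] and by Crouzeix and Lindberg [8]; see [9] for recent related work. Two difficulties remain. The ordinary Lagrangian is no longer convex. Moreover, the convex reformulation suggested by [7, 8] contains geometric means, which are not separable and can cause duality gaps.

In this paper, we answer the question for finite consistent systems of continuous functions on a closed box. We use one additional dual variable for each term of a nonconvex constraint, and obtain a Lagrangian whose constraint terms are separable and convex. The exceptions are described by the functions

$$\kappa+\sum_j\gamma_j\log \ell_j(x_j),\qquad \gamma_j\neq0,\quad \sum_j\gamma_j=0, \tag{1}$$

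where each $\ell_j$ is affine and nonconstant. We call them *Cobb–Douglas functions*. A typical example is $2\log x_3-\log x_1-\log x_2$. Definition 3.2 gives three ways in which a constraint can resemble (1), and we prove the following.

- If no constraint has a Cobb–Douglas *tail*, there is no duality gap. The objective may be any real-valued convex function on $\mathbb R^n$, or a continuous separable quasiconvex function which is convex or depends on at least two variables (Theorem 4.1).
- If no constraint is *asymptotically* Cobb–Douglas, the Q-CCCQ holds. In particular, a system satisfies the Q-CCCQ whenever each of its inequalities does (Theorem 4.2).
- If no constraint has a Cobb–Douglas *patch*, multipliers exist for every real-valued convex objective on the bounding box of the feasible set. On the intersection of this box with the affine hull of the feasible set, they exist with no exception (Theorem 5.1).

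None of the three exceptional classes can be reduced (Theorems 4.2 and 5.2), and none contains a convex function.

The exponential transformations that we use come from [7, 8]. Our inductions follow the idea of facial reduction of Borwein and Wolkowicz [10]. The separate treatment of constraints that vanish on the feasible set follows Ben-Israel, Ben-Tal and Zlobec [11].

Section 2 collects known results, and Section 3 constructs the Lagrangian. Section 4 treats the duality gap and the Q-CCCQ. Section 5 treats multipliers, optimality conditions and sharpness, and ends with examples.

## 2 Preliminaries

A *box* is a product of nonempty closed intervals, which may be unbounded. Throughout, $X=\prod_{j=1}^nX_j$ is a box with nonempty interior. The *bounding box* of a nonempty set $A$ is the smallest box containing $A$. We write $\operatorname{aff}A$, $\operatorname{ri}A$, $\delta_A^*$ and $N_A$ for the affine hull, the relative interior, the support function and the normal cone. For $g:X\to\mathbb R$, let $L(g,\le,t):=\{x\in X:g(x)\le t\}$.

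A function is *separable* if $g(x)=\sum_jg_j(x_j)$. We denote by $J(g)$ the set of indices $j$ for which $g_j$ is not constant.

Continuous quasiconvex functions on $X$ are extended by $+\infty$ outside $X$, so that they are lower semicontinuous and quasiconvex on $\mathbb R^n$. We use the Q-CCCQ only through the following criterion, which restates a result of [5]; see also [6, Theorem 2.2].

**Theorem 2.1** *Let $g_1,\dots,g_m$ be continuous and quasiconvex on $X$, and let $A_\eta:=\bigcap_iL(g_i,\le,\eta)$. Assume that $A_0\ne\emptyset$. Then $\{g_i(x)\le0\}_{i=1}^m$ satisfies the Q-CCCQ if and only if*

$$\lim_{\eta\downarrow0}\delta^*_{A_\eta}(v)=\delta^*_{A_0}(v)\quad\text{for each }v\in\mathbb R^n.$$

The next theorem is due to Debreu and Koopmans [7] and Crouzeix and Lindberg [8]. The numbers $c_j$ may be taken to be the convexity indices of the components.

**Theorem 2.2** *Let $g$ be a real-valued separable function on a product of open intervals, with $|J(g)|\ge2$. Assume that $g$ is not convex. Then $g$ is quasiconvex if and only if there exist $k\in J(g)$ and real numbers $c_j$, $j\in J(g)$, such that*

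*(i) $c_k<0$ and $e^{-c_kg_k}$ is convex,*

*(ii) $c_j>0$ and $e^{-c_jg_j}$ is concave for each $j\in J(g)\setminus\{k\}$,*

*(iii) $\sum_{j\in J(g)}1/c_j\le0$.*

We also need Tseng's theorem [2]. We include a proof of the version used here.

**Theorem 2.3** *Let $\psi,h_1,\dots,h_p$ be continuous separable convex functions on a box $Y$. Assume that $S:=\{x\in Y:\forall i,\ h_i(x)\le0\}$ is nonempty. Then*

$$\inf_S\psi=\sup_{\lambda\in\mathbb R^p_+}\inf_Y\Big(\psi+\sum_i\lambda_ih_i\Big).$$

*Consequently, if $x^\nu\in Y$ and $\limsup_\nu h_i(x^\nu)\le0$ for all $i$, then $\liminf_\nu\psi(x^\nu)\ge\inf_S\psi$.*

*Proof* We may assume that $\inf_S\psi$ is finite. We use induction on $\dim Y$ plus the number of $h_i$ that are not affine on $Y$. If some point of $S\cap\operatorname{ri}Y$ satisfies all nonaffine constraints strictly, apply [12, Theorem 28.2]. Otherwise, we find a combination $h=\sum_i\lambda_ih_i$, with $\lambda\ge0$, that is nonnegative on $Y$:

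- If the affine constraints have no solution in $\operatorname{ri}Y$, then [12, Theorem 20.2] and Farkas' lemma give such an $h$ that is affine and not identically zero on $Y$.
- If they have a solution in $\operatorname{ri}Y$, then no point of $S$ satisfies all nonaffine constraints strictly, since it could be moved slightly towards that solution. Hence [12, Theorem 21.2] gives such an $h$ with $\lambda_i>0$ for some nonaffine $h_i$.

The set $Y':=\{x\in Y:h(x)=0\}$ contains $S$. It is the set of minimizers of a continuous separable convex function, so it is a box. In the first case $\dim Y'<\dim Y$. In the second case every $h_i$ with $\lambda_i>0$ is affine on $Y'$. Thus the theorem holds on $Y'$, and it remains to prove that

$$\inf_{Y'}\chi=\sup_{\rho\ge0}\inf_Y(\chi+\rho h)$$

for each continuous separable convex $\chi$.

By separability, we may assume that $n=1$. Suppose that $Y$ extends beyond the right endpoint $b$ of $Y'$. Given $\varepsilon>0$, choose $b'>b$ in $Y$ with $\chi\ge\chi(b)-\varepsilon$ on $[b,b']$. For large $\rho$, we have $\chi(b')+\rho h(b')\ge\chi(b)$. By convexity, $\chi+\rho h\ge\chi(b)$ to the right of $b'$. The left endpoint is treated in the same way. □

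## 3 A Separable Convex Lagrangian

Let $\mathcal S(X)$ be the set of continuous separable quasiconvex functions on $X$ that are convex or have at least two nonconstant components. We consider the problem

$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad x\in A:=\{x\in X:\forall i\in I,\ g_i(x)\le0\},$$

where $I=\{1,\dots,m\}$, under the following assumption:

(A) $g_i\in\mathcal S(X)$ for each $i\in I$, and $A$ is nonempty.

*Remark 3.1* The only continuous separable quasiconvex constraints omitted by (A) are nonconvex functions of a single variable $x_j$. Such a constraint confines $x_j$ to a closed interval, and we replace it by the distance from $x_j$ to that interval. This does not change $A$. By quasiconvexity, the original function has a positive lower bound wherever the distance is at least a given $\eta>0$. Hence the Q-CCCQ for the new system implies the Q-CCCQ for the original one.

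Let $g\in\mathcal S(X)$ be nonconvex, and put $J:=J(g)$. We normalize $g_j=0$ for $j\notin J$. Apply Theorem 2.2 on the interior of $X$; its conclusions extend to $X$ by continuity. Decreasing $c_k$ raises $e^{-c_kg_k}$ to a power greater than one, which preserves convexity. We may therefore fix the $c_j$ so that

$$\sum_{j\in J}1/c_j=0.$$

Put $J':=J\setminus\{k\}$ and

$$u_j:=e^{-c_jg_j}\ \ (j\in J),\qquad \alpha_j:=|c_k|/c_j\ \ (j\in J'),\qquad M(y):=\prod_{j\in J'}y_j^{\alpha_j}.$$

Then $\sum_{j\in J'}\alpha_j=1$, so $M$ is a weighted geometric mean. With $u(x):=(u_j(x_j))_{j\in J'}$, we have $u_k(x_k)/M(u(x))=e^{|c_k|g(x)}$. Hence

$$\varphi(x):=u_k(x_k)-M(u(x))=M(u(x))\big(e^{|c_k|g(x)}-1\big) \tag{2}$$

is convex and has the same sign as $g$. It is separable if $|J|=2$. For convex $g$, we put $\varphi:=g$.

For $j\in J'$, the function $u_j$ is positive, concave and nonconstant. Thus $X_j\neq\mathbb R$, and $u_j$ attains its minimum at an endpoint of $X_j$. In particular, $M(u(\cdot))$ has a positive lower bound on $X$. This also shows that nonconvex members of $\mathcal S(X)$ exist only when $X\ne\mathbb R^n$.

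**Definition 3.1** Let $g\in\mathcal S(X)$ and $t\in\mathbb R$. If $g$ is nonconvex, let $R(g,t):=\{r\in\mathbb R^J:\sum_jr_j=t\}$ and

$$G(x;r):=\sum_{j\in J}\frac{1-e^{-c_j(g_j(x_j)-r_j)}}{c_j}.$$

If $g$ is convex, let $R(g,t):=\{t\}$ and $G(x;t):=g(x)-t$. For the problem (P), let $G_i$ and $\varphi_i$ correspond to $g_i$, and put

$$\mathcal H:=\Big\{\sum_{i\in I}\lambda_iG_i(\cdot\,;r^i):\lambda\in\mathbb R_+^m,\ r^i\in R(g_i,0)\Big\}.$$

Our Lagrangians are the functions $f+h$ with $h\in\mathcal H$. If $f$ is separable and convex, minimizing one of them over $X$ splits into $n$ convex problems in one variable.

For nonconvex $g$ and $\pi\in\,]0,\infty[^{J'}$, let

$$\Phi(x;\pi):=u_k(x_k)-\sum_{j\in J'}\alpha_j\pi_ju_j(x_j).$$

The inequality of arithmetic and geometric means gives

$$\Phi(x;\pi)\le M(u(x))\big(e^{|c_k|g(x)}-M(\pi)\big), \tag{3}$$

with equality if and only if $\pi_ju_j(x_j)$ does not depend on $j\in J'$.

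**Lemma 3.1** *Let $g\in\mathcal S(X)$ and $r\in R(g,t)$. Then $G(\cdot\,;r)$ is continuous, separable and convex on $X$, and nonpositive on $L(g,\le,t)$. If $g$ is nonconvex, the functions $G(\cdot\,;r)$, $r\in R(g,t)$, are exactly the functions $\rho\,\Phi(\cdot\,;\pi)$ with $\rho>0$ and $M(\pi)=e^{|c_k|t}$.*

*Proof* The convex case is clear. In the nonconvex case, $\sum_j1/c_j=0$ gives $G(\cdot\,;r)=\rho\,\Phi(\cdot\,;\pi)$, where

$$\rho=e^{c_kr_k}/|c_k|,\qquad \pi_j=e^{c_jr_j-c_kr_k}.$$

Every positive pair $(\rho,\pi)$ arises from exactly one $r\in\mathbb R^J$, and $M(\pi)=\exp(|c_k|\sum_jr_j)$. The rest follows from Theorem 2.2 and (3). □

The next lemma turns inequalities involving the $\varphi_i$ into inequalities involving separable functions.

**Lemma 3.2** *Let $\psi$ be a real-valued convex function on a nonempty convex set $Y\subset X$, and let $\beta\in\mathbb R$.*

*(i) Let $g\in\mathcal S(X)$ be nonconvex and $\lambda>0$. If $\psi-\lambda M(u(\cdot))\ge\beta$ on $Y$, then there exists $\pi>0$ with $M(\pi)=1$ such that $\psi-\lambda\sum_{j\in J'}\alpha_j\pi_ju_j\ge\beta$ on $Y$.*

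*(ii) Let $g_i\in\mathcal S(X)$ and $\lambda_i\ge0$ for $i\in I$. If $\psi+\sum_i\lambda_i\varphi_i\ge\beta$ on $Y$, then $\psi+\sum_i\lambda_i\Phi_i\ge\beta$ on $Y$. Here $\Phi_i=g_i$ for convex $g_i$, and otherwise $\Phi_i=\Phi_i(\cdot\,;\pi^i)$ for a suitable $\pi^i$ with $M_i(\pi^i)=1$. Moreover, $\Phi_i\le\varphi_i$ and $\sum_i\lambda_i\Phi_i\in\mathcal H$.*

*Proof* (i) Minimize $\psi(x)-\lambda M(y)$ over $Y\times\mathbb R_+^{J'}$, subject to $y_j\le u_j(x_j)$ for $j\in J'$. This convex program has value at least $\beta$, and $y=0$ gives a Slater point. Hence there exists $\mu\ge0$ such that

$$\psi(x)-\sum_j\mu_ju_j(x_j)+\sum_j\mu_jy_j-\lambda M(y)\ge\beta\qquad(x\in Y,\ y\ge0).$$

Taking $y=0$ gives $\psi-\sum_j\mu_ju_j\ge\beta$ on $Y$. By homogeneity, $\sum_j\mu_jy_j\ge\lambda M(y)$ for all $y\ge0$, which forces $\mu_j>0$ for each $j$. Taking $y_j=\alpha_j/\mu_j$ shows that $\pi'_j:=\mu_j/(\lambda\alpha_j)$ satisfies $M(\pi')\ge1$. Since $u_j>0$, the vector $\pi:=\pi'/M(\pi')$ has the required property.

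(ii) Apply (i) successively to each nonconvex $g_i$ with $\lambda_i>0$, absorbing all other terms into $\psi$. The last assertions follow from (3) and Lemma 3.1. □

We now define the exceptional functions.

**Definition 3.2** Let $g\in\mathcal S(X)$.

(a) $g$ has a *Cobb–Douglas patch* if $|J(g)|\ge3$ and, on some box $Q\subset X$ with nonempty interior, $g$ equals a function (1) with the sum taken over $J(g)$.

(b) $g$ has a *Cobb–Douglas tail* if (a) holds with $Q_j$ unbounded for every $j\in J(g)$.

(c) $g$ is *asymptotically Cobb–Douglas* if $|J(g)|\ge2$ and there exist $\sigma_j\in\{-1,1\}$, $\gamma_j\ne0$ and $\kappa_j\in\mathbb R$, for $j\in J(g)$, such that $\sum_j\gamma_j=0$, $\sigma_jt\in X_j$ for large $t$, and

$$g_j(\sigma_jt)=\gamma_j\log t+\kappa_j+O(1/t)\qquad(t\to\infty).$$

Property (b) implies (a) and (c). A convex function has none of these properties, since some $\gamma_j$ is positive.

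**Lemma 3.3** *Let $g\in\mathcal S(X)$ be nonconvex.*

*(i) On a box $Q\subset X$ with nonempty interior, $g$ has the form (1), with the sum over $J$, if and only if $u_j$ is affine and nonconstant on $Q_j$ for every $j\in J$.*

*(ii) $g$ is asymptotically Cobb–Douglas if and only if, for every $j\in J$, there are a sign $\sigma_j$ and $p_j>0$ with $u_j(\sigma_jt)=p_jt+O(1)$ as $t\to\infty$.*

*Proof* For the "if" parts, take $\gamma_j=-1/c_j$.

Conversely, put $\theta_j:=-c_j\gamma_j\ne0$. In (i), $u_j$ is a positive multiple of $\ell_j^{\theta_j}$ on $Q_j$. In (ii), $u_j(\sigma_jt)$ is a positive multiple of $t^{\theta_j}(1+O(1/t))$. For $j\in J'$, the function $u_j$ is concave and bounded away from zero, so $0<\theta_j\le1$ in both cases. Since $\sum_j\gamma_j=0$,

$$\theta_k=\sum_{j\in J'}\alpha_j\theta_j\in\,]0,1].$$

Convexity of $u_k$ forces $\theta_k=1$. Hence $\theta_j=1$ for every $j\in J$. □

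**Lemma 3.4** *Let $g\in\mathcal S(X)$ vanish on a nonempty convex set $A\subset X$, and let $B$ be the bounding box of $A$.*

*(i) If $g$ is convex, then it is affine on $B$.*

*(ii) If $g$ is nonconvex, then there exists $\pi>0$ with $M(\pi)=1$ such that $u_k(x_k)=\pi_ju_j(x_j)$ for all $x\in A$ and $j\in J'$. Moreover, $u_j$ is affine on $B_j$ for every $j\in J$.*

*(iii) Let $g$ be nonconvex with $|J|\ge3$. If $u_k$ is nonconstant on $A$, then $g$ has a Cobb–Douglas patch. If $u_k$ is unbounded on $A$, then $g$ has a Cobb–Douglas tail.*

*Proof* If a sum of convex functions is constant on $A$, then each summand is affine on $A$. A continuous function of $x_j$ that is affine on $A$ is affine on $B_j$. This proves (i).

In (ii), it follows that $u_k$ and $M(u(\cdot))$ are equal and affine on $A$. For $a,x\in A$, equality therefore holds throughout

$$M\Big(u\Big(\frac{a+x}2\Big)\Big)\ge M\Big(\frac{u(a)+u(x)}2\Big)\ge\frac{M(u(a))+M(u(x))}2.$$

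Equality in the second step means that $u(x)$ is proportional to $u(a)$. The factor is $u_k(x_k)/u_k(a_k)$, so (ii) holds with $\pi_j=u_k(a_k)/u_j(a_j)$.

By (ii), if $u_k$ is nonconstant or unbounded on $A$, then so is every $u_j$. Thus (iii) follows from Lemma 3.3, with $Q_j=B_j$ for $j\in J$ and $Q_j=X_j$ otherwise. □

## 4 Duality Theorems without the Slater Condition

In this section, we use the following condition:

(T) every $g_i$ that has a Cobb–Douglas tail is negative at some point of $A$.

If no $g_i$ has a tail, then (T) holds for every feasible right-hand side. We call a sequence $(x^\nu)$ in $X$ *approximately feasible* if $\limsup_\nu\varphi_i(x^\nu)\le0$ for every $i\in I$.

The next lemma is the main step. Its proof replaces one nonconvex constraint at a time by several separable convex ones.

**Lemma 4.1** *Assume (A) and (T). For each approximately feasible sequence $(x^\nu)$ and each $w\in\mathbb R^n$,*

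$$\liminf_\nu\,\langle w,x^\nu\rangle\ge\inf_{x\in A}\langle w,x\rangle.$$

*Proof* Let $I_1$ be the set of $i$ such that $g_i$ is nonconvex and $|J(g_i)|\ge3$. For $i\notin I_1$, the function $\varphi_i$ is separable and convex. Put

$$S:=\{x\in X:\forall i\notin I_1,\ \varphi_i(x)\le0\}.$$

We use induction on $|I_1|$. The case $I_1=\emptyset$ is Theorem 2.3. We may assume that $\beta:=\inf_A\langle w,\cdot\rangle$ is finite.

*Case 1. Some point of $S$ satisfies $\varphi_i<0$ for all $i\in I_1$.*

There are multipliers $\lambda_i\ge0$ with $\langle w,\cdot\rangle+\sum_{i\in I_1}\lambda_i\varphi_i\ge\beta$ on $S$. By Lemma 3.2, a separable convex function $\psi=\langle w,\cdot\rangle+\sum_{i\in I_1}\lambda_i\Phi_i$ is at least $\beta$ on $S$. Theorem 2.3 gives $\liminf_\nu\psi(x^\nu)\ge\beta$. The assertion follows because $\Phi_i\le\varphi_i$.

*Case 2. There is no such point.*

By [12, Theorem 21.1] and Lemma 3.2, there is a nonzero $\lambda\ge0$ with $\sum_{l\in I_1}\lambda_l\Phi_l\ge0$ on $S$. Fix $i\in I_1$ with $\lambda_i>0$. From now on, $k$, $J'$, $u_j$, $\alpha_j$, $M$ and $\pi$ refer to $g_i$ and $\Phi_i$.

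Let $(y^\nu)$ be any approximately feasible sequence. Theorem 2.3 gives $\liminf_\nu\sum_l\lambda_l\Phi_l(y^\nu)\ge0$. Since $\Phi_l\le\varphi_l$ for each $l$, we obtain

$$\Phi_i(y^\nu)\to0,\qquad\varphi_i(y^\nu)\to0. \tag{4}$$

Apply (4) to constant sequences in $A$. It shows that $g_i$ vanishes on $A$, and the equality case of (3) gives $u_k=\pi_ju_j$ on $A$ for all $j\in J'$. By (T) and Lemma 3.4 (iii), there is a constant $K$ with $u_k\le K$ on $A$.

Form a new system by replacing $g_i\le0$ with the separable convex inequalities

$$u_k(x_k)-\pi_ju_j(x_j)\le0\qquad(j\in J'). \tag{5}$$

They hold on $A$. They also imply $\varphi_i\le0$, because $M(\pi)=1$. Hence the new system has the same solution set, satisfies (A) and (T), and is covered by the induction hypothesis.

We claim that an approximately feasible sequence $(y^\nu)$ with $u_k(y_k^\nu)$ bounded is approximately feasible for the new system. By (4), the positive numbers $u_j(y_j^\nu)$, $j\in J'$, are also bounded. Every cluster point $(\bar u_k,\bar u)$ of $(u_k(y_k^\nu),u(y^\nu))$ satisfies

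$$\sum_{j\in J'}\alpha_j\pi_j\bar u_j=\bar u_k=M(\bar u).$$

Equality of the arithmetic and geometric means gives $\pi_j\bar u_j=\bar u_k$ for all $j\in J'$. Thus the left-hand sides of (5) tend to zero, which proves the claim.

It remains to show that $u_k(x_k^\nu)$ is bounded. Suppose not, and fix $a\in A$. Along a subsequence, we can choose $y^\nu$ on the segment $[a,x^\nu]$ with $u_k(y_k^\nu)=K+1$. By convexity, $(y^\nu)$ is approximately feasible. By the claim, it is so for the new system too.

Let $B$ be the bounding box of $A$. The induction hypothesis, applied to the linear functions $\pm x_k$, shows that the distance from $y_k^\nu$ to $B_k$ tends to zero. Since $u_k\le K$ on $B_k$, the points $y^\nu_k$ lie outside $B_k$. Hence a subsequence converges to an endpoint of $B_k$, which contradicts the continuity of $u_k$.

Therefore $(x^\nu)$ is approximately feasible for the new system, and the induction hypothesis applies to it. □

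We can now prove that there is no duality gap.

**Theorem 4.1** *Assume (A) and (T).*

*(i) For each real-valued convex function $f$ on $\mathbb R^n$,*

$$\inf_Af=\sup_{h\in\mathcal H}\ \inf_X\,(f+h).$$

*(ii) Let $f\in\mathcal S(X)$, and let $G_0$ correspond to $f$ as in Definition 3.1. Then*

$$\inf_Af=\sup\Big\{t\in\mathbb R:\exists r\in R(f,t),\ \exists h\in\mathcal H,\ \inf_X\big(G_0(\cdot\,;r)+h\big)>0\Big\}.$$

*Proof* In both parts, the inequality "$\ge$" follows from Lemma 3.1. We may therefore assume that $\inf_Af$ is finite. Fix $t<\inf_Af$.

(i) By Fenchel duality, $f$ has an affine minorant with the same infimum over $A$. Hence it suffices to treat $f=\langle w,\cdot\rangle$. By Lemma 4.1, the point $(0,t)$ is not in the closure of the convex set

$$\{(b,s)\in\mathbb R^m\times\mathbb R:\exists x\in X,\ \langle w,x\rangle\le s,\ \forall i,\ \varphi_i(x)\le b_i\}.$$

Strict separation gives $(\lambda,\lambda_0)\ge0$ with

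$$\inf_X\Big(\lambda_0\langle w,\cdot\rangle+\sum_i\lambda_i\varphi_i\Big)>\lambda_0t.$$

Since $A\neq\emptyset$, we have $\lambda_0>0$. Divide by $\lambda_0$ and apply Lemma 3.2 (ii).

(ii) First let $f$ be convex. Apply (i) on $X\times\mathbb R$, with objective $s$ and the additional constraint $f(x)-s\le0$. Substituting $s=f(x)$ in the resulting inequality gives $h\in\mathcal H$ with $\inf_X(f-t+h)>0$.

Now let $f$ be nonconvex, and let $k$, $c_j$, $u_j$, $\alpha_j$ and $M$ refer to $f$. Put $\tau:=e^{|c_k|t}$ and $m_0:=\inf_XM(u(\cdot))>0$. The function

$$\psi:=u_k-\tau M(u(\cdot))=M(u(\cdot))\big(e^{|c_k|f}-\tau\big)$$

has a positive infimum over $A$. On the box $X\times[\tau m_0/2,\infty[\,\times\mathbb R$, with variables $(x,y,s)$, consider the constraints $g_i(x)\le0$, $i\in I$, together with

$$u_k(x_k)-y-s\le0,\qquad \log y-\log\tau-\sum_{j\in J'}\alpha_j\log u_j(x_j)\le0.$$

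The last function is separable, and it is quasiconvex because $M(u(\cdot))$ is concave. It is negative at the feasible points with $y=\tau m_0/2$. Since the solution set projects onto $A$, the enlarged system satisfies (A) and (T).

The infimum of $s$ over this solution set is $\inf_A\psi>0$. Apply (i) to the objective $s$, and then substitute $y=\tau M(u(x))$ and $s=\psi(x)$. Both new constraints hold at this point, so their terms are nonpositive. We obtain $h\in\mathcal H$ with $\inf_X(\psi+h)>0$.

By Lemma 3.2 (i), this remains true with $\psi$ replaced by some $\Phi(\cdot\,;\pi)$ with $M(\pi)=\tau$. By Lemma 3.1, that function is $G_0(\cdot\,;r)$ for some $r\in R(f,t)$. □

The Q-CCCQ concerns the relaxation $g_i\le\eta$, whereas Lemma 4.1 concerns $\varphi_i\le\eta$. By (2), the first can be much weaker far from the origin. This is why the next theorem has a larger exceptional class.

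**Theorem 4.2** *Assume (A). Then the following statements are equivalent:*

*(i) no $g_i$ is asymptotically Cobb–Douglas,*

*(ii) each single inequality $\{g_i(x)\le0\}$ satisfies the Q-CCCQ,*

*(iii) every nonempty subsystem of $\{g_i(x)\le0:i\in I\}$, including the whole system, satisfies the Q-CCCQ.*

*If they hold, then $\lim_{\eta\downarrow0}\inf_{A_\eta}f=\inf_Af$ for each $f\in\mathcal S(X)$ and for each real-valued convex $f$ on $\mathbb R^n$.*

*Proof* Clearly, (iii) implies (ii).

(ii) ⇒ (i). Let $g=g_i$ be asymptotically Cobb–Douglas. After changing signs of variables, Lemma 3.3 gives $u_j(t)=p_jt+O(1)$ as $t\to\infty$, for $j\in J$. The convex function $u_k(t)-p_kt$ is bounded near $+\infty$, so it is nonincreasing. For $j\in J'$, the interval $X_j$ is bounded below. Hence there is $K$ such that

$$u_k(t)\ge p_kt-K\ \text{ on }X_k,\qquad u_j(t)\le p_jt+K\ \text{ on }X_j\quad(j\in J').$$

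Put $\langle v,x\rangle:=p_kx_k-\sum_{j\in J'}\alpha_jp_jx_j$. On $L(g,\le,0)$ we have $u_k\le\sum_j\alpha_ju_j$, and therefore $\langle v,x\rangle\le2K$.

Now take $x_k=(T+2K+1)/p_k$ and $x_j=T/p_j$ for $j\in J'$, with the other coordinates fixed. Then $\langle v,x\rangle=2K+1$, while $g(x)\to0$ as $T\to\infty$. By Theorem 2.1, the Q-CCCQ fails.

(i) ⇒ (iii). It suffices to treat the whole system. No $g_i$ has a tail, so (T) holds. Let $t>\delta_A^*(v)$. By Theorem 4.1, there are functions $h_i=\lambda_iG_i(\cdot\,;r^i)$, with $\lambda_i\ge0$ and $r^i\in R(g_i,0)$, such that $\langle v,\cdot\rangle-\sum_ih_i\le t$ on $X$.

Write $h^*(v):=\sup_X(\langle v,\cdot\rangle-h)$. By [12, Theorem 16.4], we can write $v=\sum_iv^i$ with $\sum_ih_i^*(v^i)\le t$. By Theorem 2.1, it is enough to prove that

$$\lim_{\eta\downarrow0}\delta^*_{L(g_i,\le,\eta)}(v^i)\le h_i^*(v^i) \tag{6}$$

for each $i$. This is clear if $g_i$ is convex or $\lambda_i=0$.

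In the remaining case, we drop the index $i$. Then $h=\sum_{j\in J}\mu_ju_j$, with $\mu_k>0$ and $\mu_j<0$ for $j\in J'$. Moreover,

$$h^*(v)=\sum_{j\in J}s_j(\mu_j)+\sum_{j\notin J}\delta^*_{X_j}(v_j),\qquad s_j(\mu):=\sup_{z\in X_j}\big(v_jz-\mu u_j(z)\big),$$

and all terms are finite.

Let $h'$ be obtained from $h$ by slightly decreasing one coefficient $\mu_j$. Then $h'$ is a positive multiple of some $\Phi(\cdot\,;\pi')$ with $M(\pi')>1$. By (3), $h'\le0$ on $L(g,\le,\eta)$ for small $\eta>0$. Hence the left-hand side of (6) is at most $(h')^*(v)$. If some $s_j$ is finite at a point to the left of $\mu_j$, then convexity gives $\limsup_{\mu\uparrow\mu_j}s_j(\mu)\le s_j(\mu_j)$, and (6) follows.

Suppose instead that $s_j(\mu)=\infty$ for all $j\in J$ and all $\mu<\mu_j$. Fix $j\in J$. The function $\chi(z):=v_jz-\mu_ju_j(z)$ is concave and bounded above, whereas

$$\chi(z)+\varepsilon u_j(z)=\Big(1-\frac{\varepsilon}{\mu_j}\Big)\chi(z)+\varepsilon\,\frac{v_j}{\mu_j}\,z \tag{7}$$

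is unbounded above for every $\varepsilon>0$. Since (7) increases with $\varepsilon$, there is one end of $X_j$ at which this happens for all $\varepsilon>0$. After a change of sign, that end is $+\infty$.

For small $\varepsilon$, the first term on the right of (7) is bounded above. Hence $p_j:=v_j/\mu_j>0$. If $\chi$ were unbounded below near $+\infty$, concavity would give $\chi(z)\le-\delta z$ for some $\delta>0$ and all large $z$. Then (7) would be bounded above near $+\infty$ for small $\varepsilon$. Thus $\chi$ is bounded near $+\infty$, that is, $u_j(z)=p_jz+O(1)$.

This holds for every $j\in J$, which contradicts (i) by Lemma 3.3. So (6) is proved.

We turn to the last assertion. If $f$ is convex on $\mathbb R^n$ with finite infimum over $A$, apply Theorem 2.1 to an affine minorant with the same infimum.

Let $f\in\mathcal S(X)$ and $t<\inf_Af$. By Theorem 4.1 (ii), $G_0(\cdot\,;r)+h\ge\delta>0$ on $X$ for some $r\in R(f,t)$ and $h\in\mathcal H$. Fenchel duality gives an affine function $\ell$ with

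$$G_0(\cdot\,;r)\ge\ell\ge\delta-h\quad\text{on }X.$$

Then $\ell\ge\delta$ on $A$, so $\ell>0$ on $A_\eta$ for small $\eta$. By Lemma 3.1, $f>t$ on $A_\eta$. □

By [6, Theorem 2.3], statement (i) therefore yields the Lagrange-type duality of Suzuki and Kuroiwa for every real-valued convex objective. The case $X=\mathbb R^n$, $m=1$ of the implication (i) ⇒ (iii) is [6, Theorem 3.1].

## 5 Existence of Multipliers and Sharpness of the Exceptions

The supremum in Theorem 4.1 (i) need not be attained, even for convex data. We show that it is attained once $X$ is replaced by a polyhedron that does not depend on the objective. For one convex constraint without a Slater point, this polyhedron is the box used in [6, Theorem 4.2].

**Theorem 5.1** *Assume (A), and let $B$ be the bounding box of $A$. Let $Y=B\cap\operatorname{aff}A$. Then, for each real-valued convex function $f$ on $X$,*

$$\inf_Af=\max_{h\in\mathcal H}\ \inf_Y\,(f+h).$$

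*If every $g_i$ that has a Cobb–Douglas patch is negative at some point of $A$, the same holds with $Y=B$.*

*Proof* We may assume that $\inf_Af$ is finite. Let $I_0$ be the set of $i$ such that $g_i$ vanishes on $A$, and take $a\in\operatorname{ri}A$. Each coordinate projection maps $\operatorname{ri}A$ onto the relative interior of the image of $A$. Hence $a\in\operatorname{ri}B$, and $a\in\operatorname{ri}Y$ for either choice of $Y$. For $i\notin I_0$, the convex function $\varphi_i$ is nonpositive and not identically zero on $A$, so $\varphi_i(a)<0$.

We show that $\varphi_i$ is affine on $Y$ for $i\in I_0$. If $g_i$ is convex or $|J(g_i)|=2$, then $\varphi_i$ is affine on $B$ by Lemma 3.4.

Otherwise, the functions $u_k-\pi_ju_j$ of Lemma 3.4 (ii) are affine on $B$ and vanish on $A$. Hence they vanish on $B\cap\operatorname{aff}A$, and so does $\varphi_i$. If $g_i$ has no patch, then Lemma 3.4 (ii) and (iii) show that every $u_j$ is constant on $B_j$. In that case $\varphi_i$ vanishes on all of $B$.

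By [12, Theorem 28.2], there exists $\lambda\ge0$ with

$$f+\sum_{i\in I}\lambda_i\varphi_i\ge\inf_Af\quad\text{on }Y. \tag{8}$$

Lemma 3.2 (ii) now gives the required $h$. □

We obtain an optimality condition, and a reduction of many constraints to a single separable convex one.

**Corollary 5.1** *Assume (A), and let $Y$ be a set for which Theorem 5.1 applies.*

*(i) Let $f$ be real-valued and convex on $\mathbb R^n$. Assume that the components of all $g_i$ have finite derivatives at $\bar x\in A$, one-sided at endpoints. Then $\bar x$ minimizes $f$ over $A$ if and only if there exists $\lambda\in\mathbb R_+^m$ such that $\lambda_ig_i(\bar x)=0$ for all $i$, and*

$$0\in\partial f(\bar x)+\sum_{i\in I}\lambda_i\nabla g_i(\bar x)+N_Y(\bar x).$$

*(ii) For each upper semicontinuous quasiconvex function $f$ on $\mathbb R^n$, there exists $h\in\mathcal H$ such that*

$$\inf_Af=\inf\{f(x):x\in Y,\ h(x)\le0\}.$$

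*Proof* (i) By (8), $\bar x$ is optimal if and only if it minimizes $f+\sum_i\lambda_i\varphi_i$ over $Y$ for some $\lambda\ge0$ with $\lambda_i\varphi_i(\bar x)=0$ for all $i$. This is the stated condition with $\varphi_i$ in place of $g_i$. When $g_i(\bar x)=0$, formula (2) shows that $\nabla\varphi_i(\bar x)$ is a positive multiple of $\nabla g_i(\bar x)$.

(ii) The set $D:=\{x:f(x)<\inf_Af\}$ is open, convex and disjoint from $A$. If it is empty, take $h=0$. Otherwise, there exists $w$ with $\langle w,x\rangle<\beta:=\inf_A\langle w,\cdot\rangle$ for all $x\in D$. Theorem 5.1 gives $h\in\mathcal H$ with $\langle w,\cdot\rangle+h\ge\beta$ on $Y$. Thus $h>0$ on $D\cap Y$, while $h\le0$ on $A$. □

The next theorem shows that every patch and every tail is a real obstruction, and that no other choice of Lagrangian term for $g$ would remove it. The construction adapts the classical example of a duality gap along a ray of a circular cone.

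**Theorem 5.2** *Let $g\in\mathcal S(X)$ have a Cobb–Douglas patch. Then there exist $b\in\mathbb R$ and affine functions $f,q_1,\dots,q_N$ with the following properties. The set*

$$A=\{x\in X:g(x)\le b,\ \forall l,\ q_l(x)\le0\}$$

*is nonempty, and $f=0$ on $A$. If $B$ is its bounding box, then*

$$\inf_B\Big(f+h+\sum_l\lambda_lq_l\Big)<0$$

*for every $\lambda\ge0$ and every $h:X\to\mathbb R$ that is nonpositive on $L(g,\le,b)$. If $g$ has a Cobb–Douglas tail, the data can be chosen so that the corresponding infimum over $X$ is always $-\infty$.*

*Proof* Let $Q$ be as in Definition 3.2, take $a\in\operatorname{int}Q$, and put $b:=g(a)$. By Lemma 3.3, $u_j/u_j(a_j)$ agrees on $Q_j$ with a nonconstant affine function $\ell_j$, for each $j\in J$. On $Q$, the inequality $g\le b$ means $\ell_k\le\prod_{j\in J'}\ell_j^{\alpha_j}$.

Let $q_1:=\sum_{j\in J'}\alpha_j\ell_j-\ell_k$, and let $q_2,\dots,q_N$ describe $Q$. By the inequality of the means, $A$ consists of the points of $Q$ at which all $\ell_j$, $j\in J$, are equal. In particular, $B_j$ is a neighbourhood of $a_j$ for $j\in J$.

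Since $|J'|\ge2$, we may assume that $1,2\in J'$. Put $f:=\ell_1-\ell_2$, which vanishes on $A$. Define $x(T,s)$ by $x_j=a_j$ for $j\notin J$, and by

$$\ell_1=T-\alpha_2s,\quad \ell_2=T+\alpha_1s,\quad \ell_j=T\ \ (j\in J'\setminus\{1,2\}),\quad \ell_k=\prod_{j\in J'}\ell_j^{\alpha_j}.$$

Whenever this point lies in $Q$, it satisfies $g=b$ and $f=-(\alpha_1+\alpha_2)s$. As $s/T\to0$, it also satisfies

$$q_1=T\Big(1-\big(1-\tfrac{\alpha_2s}{T}\big)^{\alpha_1}\big(1+\tfrac{\alpha_1s}{T}\big)^{\alpha_2}\Big)=O(s^2/T).$$

Hence the value of $f+h+\sum_l\lambda_lq_l$ at $x(T,s)$ is at most

$$-(\alpha_1+\alpha_2)s+\lambda_1O(s^2/T).$$

For $T=1$ and small $s>0$, the point lies in $B$ and this value is negative. If $g$ has a tail, choose $Q$ accordingly. Then $x(T,s)\in Q$ for each fixed $s$ and all large $T$. Let $T\to\infty$ and then $s\to\infty$. □

*Example 5.1* Let $X=[1/2,\infty[^3$, $f(x)=x_1-x_2$, and

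$$g_1(x)=3\log x_3-\log x_1-\log x_2,\qquad g_2(x)=x_1+x_2+1-3x_3.$$

Feasibility means $(x_1+x_2+1)/3\le x_3\le(x_1x_2)^{1/3}$. Hence $A=\{(1,1,1)\}$, the optimal value is $0$, and the Slater condition fails.

The ordinary Lagrangian $f+\lambda_1g_1+\lambda_2g_2$ is unbounded below for every $\lambda\ge0$. To see this, let $x_3\to\infty$ if $\lambda_2>0$, and let $x_2\to\infty$ otherwise.

For $g_1$ we may take $c=(1,1,-1/2)$, so that $(u_1,u_2,u_3)=(x_1,x_2,x_3^{3/2})$. There is no patch, and our Lagrangians are

$$x_1-x_2+\rho\Big(x_3^{3/2}-\frac{\pi x_1+\pi^{-1}x_2}{2}\Big)+\lambda g_2(x),\qquad\rho,\lambda\ge0,\ \pi>0.$$

For $\lambda>1$, choose $\rho=2\sqrt{\lambda^2-1}$ and $\pi=\sqrt{(\lambda+1)/(\lambda-1)}$. The terms in $x_1$ and $x_2$ cancel, and the minimum over $X$ is $-\lambda/(\lambda^2-1)$. This tends to $0$ as $\lambda\to\infty$, in agreement with Theorem 4.1.

*Example 5.2* The three exceptional classes are different.

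- On $[1,2]^3$, the function $2\log x_3-\log x_1-\log x_2$ has a patch. It has no tail and is not asymptotically Cobb–Douglas.
- On $[1,\infty[^3$, the function $\log(1+x_3^2)-\log x_1-\log x_2$ is asymptotically Cobb–Douglas and has no patch.

The error term in Definition 3.2 (c) also matters. On $[1,\infty[^2$, the inequality $\log x_2-\log x_1\le0$ violates the Q-CCCQ, although it has a Slater point. The inequality $\log x_2-\log(x_1+\sqrt{x_1})\le0$ satisfies the Q-CCCQ.

## 6 Conclusions

We have determined when separability replaces constraint qualifications for finite systems of continuous quasiconvex inequalities on a closed box. The Lagrangian of Section 3 keeps the decomposition into one-dimensional convex problems. Apart from Cobb–Douglas tails, it has no duality gap. Apart from Cobb–Douglas patches, it has multipliers on the bounding box of the feasible set for every real-valued convex objective. Apart from asymptotically Cobb–Douglas constraints, the Q-CCCQ holds. Each exceptional function produces a failure of the corresponding statement. Components that become infinite on the boundary of the box are not treated here.
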